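\documentclass[12pt]{article}
\usepackage[english]{babel}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[authoryear]{natbib}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\der}[2]{\frac{\mathrm{d}#1}{\mathrm{d}#2}}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}
\renewcommand{\labelenumi}{(\roman{enumi})}

\newtheorem{Assump}{Assumption}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\title{On the identification of nonlinear bidimensional spiking neuron models from a single spike train}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{center}{\bf Abstract}\end{center}
{\it Bidimensional spiking models are simulated with a voltage cutoff, an artificial parameter that affects the spike times. We ask whether its effect can be absorbed by modifying the nonlinearity and the other parameters, and more generally whether two different models can fire the same spike train. We consider models with a finite cutoff, an analytic strictly convex nonlinearity of the usual shape, and a constant input above the saddle-node value. We prove that within this class, the exact times of one infinite spike train determine the nonlinearity, the cutoff and all the parameters up to a change of units, unless the interspike intervals are eventually periodic. For trains whose resets stay away from and below the voltage nullcline, the same holds among all non-affine $C^1$ nonlinearities. The proof identifies the equation of the orbits in the phase plane with the Loewner equation of conformal mapping. We also show that, for the same classes of trains and models, no finite cutoff reproduces the blowing-up exponential or quartic neuron, and that the identification is severely ill-conditioned.}

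\section{Introduction}

Integrate-and-fire neurons with an adaptation variable produce regular spiking, bursting and chaos with only two equations \citep{izhikevich:03,brette-gerstner:05,touboul:08}. Their membrane potential is a caricature of the real one, and they are mostly judged by the times of their spikes. It is therefore natural to ask how much of such a model can be seen in these times.

Between spikes, the membrane potential $v$ and the adaptation $w$ obey
\begin{equation}\label{eq:model}
\begin{cases}
\der{v}{t}=F(v)-w+I\\[2pt]
\der{w}{t}=a\,(b\,v-w).
\end{cases}
\end{equation}
When $v$ reaches the cutoff $\theta$, a spike is recorded and $(v,w)$ is replaced by $(c,w+d)$. Throughout the paper $I$ is constant, $a>0$, $b\geq0$, $d\geq0$ and $c<\theta$. The cutoff is finite unless we say otherwise. The vertical distance between the two nullclines is
\[G(v)=F(v)-b\,v+I,\]
and the reset line meets the $v$-nullcline at $w^*=F(c)+I$. We use one of the two following assumptions, the second of which implies the first.

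\begin{Assump}\label{A:smooth}
On $[c,\theta]$, the function $F$ is continuously differentiable and not affine, and $G>0$.
\end{Assump}

\begin{Assump}\label{A:analytic}
$F$ is real analytic and strictly convex on $\R$, $\lim_{v\to-\infty}F'(v)\leq0$, and $\inf_{\R}G>0$.
\end{Assump}

The quadratic model $F(v)=v^2$, the exponential model $F(v)=e^v-v$ and the quartic model $F(v)=v^4+\alpha v$ satisfy assumption \ref{A:analytic} as soon as $I$ exceeds the saddle-node value.

Without a cutoff, the potential of these three models blows up at each spike. The cutoff has no biological meaning, yet it can change the spike pattern \citep{touboul:09}, and \citet{touboul:10} showed that raising it makes fixed time step simulations costly. He proposed to take $v$ as the independent variable during the upstroke, and to compute the elapsed time and the adaptation from
\begin{equation}\label{eq:WT}
\der{t}{v}=\frac{1}{F(v)-W+I},\qquad \der{W}{v}=\frac{a\,(b\,v-W)}{F(v)-W+I}.
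\end{equation}
One could hope for another way out: keep a low cutoff, and alter $F$ and the parameters so that the spike times are exactly the desired ones. For a one-dimensional neuron with constant input this is easy, since only a period has to be matched. In dimension two a whole function is still at our disposal, and only one sequence of numbers has to be matched. Is this enough?

The spike times certainly cannot see the origin and the unit of the voltage axis.

\begin{definition}\label{def:equiv}
Two models, indexed by $1$ and $2$, are \emph{equivalent} if there are $k>0$ and $l\in\R$ such that
\[a_2=a_1,\quad b_2=b_1,\quad d_2=k\,d_1,\quad c_2=k\,c_1+l,\quad \theta_2=k\,\theta_1+l,\]
and $G_2(kv+l)=k\,G_1(v)$ on $[c_1,\theta_1]$. They then differ by the change of units $(v,w)\mapsto(kv+l,\,kw+b_1l)$. Under assumption \ref{A:analytic} the last identity holds on all of $\R$.
\end{definition}

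\begin{definition}\label{def:train}
A \emph{spike train} of a model is the infinite sequence $0=t_0<t_1<\cdots$ of the reset times of a trajectory started at a point $(c,w_0)$. We write $\tau_n=t_{n+1}-t_n$ for its intervals, and $w_n$ for the adaptation just after the reset at $t_n$. It is a \emph{monotone train} of the model if $\sup_nw_n<w^*$ and the $\tau_n$ are not all equal.
\end{definition}

Monotone trains describe ordinary spike frequency adaptation: $v$ increases between spikes, and the intervals converge monotonically.

Fitting a fixed parametric family to spike times is common practice \citep{rossant:10}. The function $F$ itself is estimated from intracellular recordings \citep{badel:08}, and identification methods for spiking circuits use time-varying stimuli \citep{florescu-coca:18}. The theoretical results closest to our question that we know of are the following two. \citet{sauer:94} showed that interspike intervals generically reconstruct the state of a system driving an integrator. Such a reconstruction holds up to an unknown change of coordinates and does not return the equations. \citet{vilela-lindner:09} proved that the rate and the coefficient of variation determine the two input parameters of three noisy one-dimensional models with known nonlinearity. For \eqref{eq:model}, the map $w_n\mapsto w_{n+1}$ has been studied in detail as a real map \citep{touboul-brette:09,rubin:17}. We are not aware of a uniqueness theorem in which $F$ is unknown and neither $v$ nor $w$ is observed.

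In section \ref{sec:loewner} we observe that \eqref{eq:WT} is the chordal Loewner equation, so that a model draws a slit in the half-plane of complex values of $w$. In section \ref{sec:reconstruction} we show that the return map of the intervals determines this slit, and then the model. Section \ref{sec:train} contains the main results. Two models satisfying assumption \ref{A:smooth} that share a monotone train are equivalent (theorem \ref{th:monotone}). Two models satisfying assumption \ref{A:analytic} that share any train whose intervals are not eventually periodic are equivalent (theorem \ref{th:analytic}). In the same two senses, no model with a cutoff reproduces the blowing-up exponential or quartic model with $d>0$ and $\inf G>0$ (theorem \ref{th:blowup}). Finite precision is addressed in the discussion. The properties of the real orbits that we need are proved in the appendices.

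\section{The Phase Plane Equation as a Loewner Equation}\label{sec:loewner}

In this section and the next, all models satisfy assumption \ref{A:smooth}. We denote by $\HH$ the open upper half-plane.

\subsection{Change of variables}

The second equation of \eqref{eq:WT} can be written
\begin{equation}\label{eq:lienard}
\der{W}{v}=a-\frac{a\,G(v)}{F(v)-W+I}.
\end{equation}
This suggests using the classical Li\'enard variable $W-av$, and measuring progress by the area between the nullclines. We set
\begin{equation}\label{eq:change}
s=\frac a2\int_c^vG(u)\,du,\qquad \lambda(s)=F(v)-F(c)-a\,(v-c),\qquad \rho(s)=\der{v}{s}=\frac{2}{a\,G(v)},
\end{equation}
and we call $S$ the value of $s$ at $v=\theta$. On $[0,S]$, $\lambda$ is $C^1$ with $\lambda(0)=0$, and $\rho$ is continuous and positive. For the orbit starting at $(c,w^*+z)$, let $g_s(z)=W(v)-w^*-a(v-c)$. Then $F(v)-W+I=\lambda(s)-g_s(z)$, and \eqref{eq:lienard} becomes
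\begin{equation}\label{eq:loewner}
\partial_sg_s(z)=\frac{2}{g_s(z)-\lambda(s)},\qquad g_0(z)=z.
\end{equation}
This is the chordal Loewner equation with driving function $\lambda$. With $D=d+a(\theta-c)>0$, we define
\begin{equation}\label{eq:phiT}
\varphi(z)=g_S(z)+D,\qquad T(z)=\int_0^S\frac{\rho(s)\,ds}{\lambda(s)-g_s(z)}
\end{equation}
for every $z\in\C$ whose solution exists on $[0,S]$. These $z$ form an open set on which $\varphi$ and $T$ are holomorphic. For real $x<0$, a neuron reset at $w^*+x$ fires after a time $T(x)$ and is then reset at $w^*+\varphi(x)$. Positive and complex arguments describe no trajectory of the neuron, but the proof needs them.

We recall the following facts \citep[chapter 4]{lawler:05}.
\begin{itemize}
\item[(L1)] There is a simple curve $\gamma$ with $\gamma(0)=0$ and $\gamma(0,S]\subset\HH$ such that the solution starting at $z\in\HH$ exists on $[0,s]$ if and only if $z\notin\gamma[0,s]$. The map $g_s$ is the unique conformal map of $\HH\setminus\gamma[0,s]$ onto $\HH$ with $g_s(z)-z\to0$ at infinity, and $g_s(z)=z+2s/z+O(z^{-2})$.
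\item[(L2)] The set $\gamma[0,S]$ determines $S$ and $\lambda$.
\end{itemize}
The existence of a simple curve is proved by \citet{marshall-rohde:05} and \citet{lind:05} when the H\"older-$\frac12$ seminorm of $\lambda$ is small (less than $4$ suffices). A $C^1$ function has this property on short intervals, and the resulting slits are concatenated. Fact (L2) follows from (L1): each initial subarc has a unique normalized map, whose expansion gives $s$, and \eqref{eq:loewner} then gives $\lambda$.

\subsection{The return map of the intervals}

Let $X=(\R\cup\{\infty\})\setminus\{0\}$. We regard it as an open arc, oriented from $0^+$ through $\infty$ to $0^-$.

\begin{lemma}\label{lem:basic}
$ $
\begin{enumerate}
\item There is a constant $C$ such that $\int_0^s|g_r(z)-\lambda(r)|^{-1}dr\leq C$ whenever the solution starting at $z\in\C$ exists on $[0,s]$.
\item The maps $\varphi$ and $T$ are defined near every point of $X$, and at infinity
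\[\varphi(z)=z+D+O(z^{-1}),\qquad T(z)=-(\theta-c)\,z^{-1}+O(z^{-2}).\]
\item For real $x\neq0$ we have $0<\varphi'(x)<1$ and
\[\tfrac12(\min\rho)\,(1-\varphi'(x))\leq T'(x)\leq\tfrac12(\max\rho)\,(1-\varphi'(x)).\]
Moreover $\varphi'(x)\to0$ as $x\to0^\pm$, and $\varphi(x)>x+D$ for $x>0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $L>0$ be a bound for $|\lambda'|$, let $\delta=1/(8L^2)$, and put $Y=g_s(z)-\lambda(s)$. Since $\partial_s(Y^2)=4-2Y\lambda'$,
\begin{equation}\label{eq:Y}
|\partial_s(Y^2)-4|\leq2\qquad\text{as long as }|Y|\leq1/L.
\end{equation}

(i) Cut $[0,s]$ into at most $1+S/\delta$ closed intervals of length at most $\delta$. An interval on which $|Y|\geq1/(2L)$ contributes at most $2L\delta$. On any other interval, \eqref{eq:Y} gives $|Y|^2<1/(4L^2)+6\delta=1/L^2$ throughout, so $\re Y^2$ increases at rate at least $2$. If $r_0$ minimizes $|\re Y^2|$ on this interval, then $|Y|^2\geq2|r-r_0|$ at time $r$, and the contribution is at most $2\sqrt{2\delta}$.

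(ii) By \eqref{eq:Y} a real solution $Y$ cannot approach $0$, and $|\partial_sY|\leq3L$ when $|Y|\geq1/L$. Real solutions therefore exist on $[0,S]$. For large $|z|$ we have $g_s(z)=z+O(1/z)$ uniformly in $s$. Since $\int_0^S\rho=\theta-c$, the expansions follow.

(iii) Differentiating \eqref{eq:loewner} in $x$ gives $\partial_sg_s'=-2g_s'/Y^2$. Hence
\begin{equation}\label{eq:derivatives}
\varphi'(x)=\exp\Big(-\int_0^S\frac{2\,ds}{Y^2}\Big),\qquad T'(x)=\int_0^S\frac{\rho\,g_s'}{Y^2}\,ds=-\frac12\int_0^S\rho\;\partial_sg_s'\,ds,
\end{equation}
which proves the inequalities. For $|x|<1/(2L)$ and $s\leq\min(\delta,S)$, \eqref{eq:Y} gives $Y^2\leq x^2+6s$. The first integral in \eqref{eq:derivatives} thus diverges as $x\to0$. Finally, $g_s(x)$ increases with $s$ when $x>0$.
\end{proof}

It follows that $T$ is an increasing analytic diffeomorphism of $X$ onto a bounded interval $(T^-,T^+)$, with $T(\infty)=0$, and that
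\[\mu=\varphi(0^-)\]
is finite. We define the \emph{return map}
\[R=T\circ\varphi\circ T^{-1}\]
on the largest open interval containing $0$ on which $\varphi\circ T^{-1}$ does not vanish. For positive arguments it maps an interspike interval to the next one. Its domain always contains $(T^-,0]$, and is all of $(T^-,T^+)$ when $\mu\leq0$. The map $R$ is analytic and $R'>0$. By lemma \ref{lem:basic}(iii),
\[R'(T(x))=\frac{T'(\varphi(x))\,\varphi'(x)}{T'(x)}\leq\frac{\max\rho}{\min\rho}\;\frac{\varphi'(x)}{1-\varphi'(x)},\]
and therefore
\begin{equation}\label{eq:ends}
\lim_{\tau\to T^-}R'(\tau)=0,\qquad\text{and}\qquad\lim_{\tau\to T^+}R'(\tau)=0\ \text{ if }\mu\leq0.
\end{equation}

\section{Reconstruction of the Model from the Return Map}\label{sec:reconstruction}

We proceed in two steps. We first suppose that both outputs of \eqref{eq:WT} are known, the spike time $T$ and the adaptation $\varphi$. We then show that the adaptation does not have to be observed.

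\subsection{From the spike time and the adaptation variable to the model}

\begin{lemma}\label{lem:two}
If two models satisfy $\varphi_1=\varphi_2$ and $T_1=T_2$ near infinity, they are equivalent.
\end{lemma}

\begin{proof}
The expansion of $\varphi$ gives $D_1=D_2$. The inverses of the two final Loewner maps agree near infinity, hence on $\HH$, so they have the same image. The two slits coincide. By (L2), the models have the same $S$, $\lambda$ and $g_s$.

We now prove that $\eta=\rho_1-\rho_2$ vanishes. Let
\[J_s(z)=\int_0^s\frac{\eta(r)\,dr}{\lambda(r)-g_r(z)},\qquad z\in\HH\setminus\gamma[0,s].\]
The function $J_S=T_1-T_2$ is identically zero by analytic continuation. Fix $s\in(0,S)$. The function $q=J_s\circ g_s^{-1}$ is holomorphic on $\HH$, and bounded by lemma \ref{lem:basic}(i). Let $g_{s,r}(\zeta)$ be the solution of \eqref{eq:loewner} that equals $\zeta$ at time $s$. Whenever $\zeta\in\HH$ and this solution exists up to time $S$, the identity $J_S=0$ reads
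\[q(\zeta)=-\int_s^S\frac{\eta(r)\,dr}{\lambda(r)-g_{s,r}(\zeta)}.\]
As in lemma \ref{lem:basic}(ii), the right-hand side is holomorphic near every real $\zeta\neq\lambda(s)$, and it is real at such points. By reflection, $q$ extends to a bounded holomorphic function on $\C\setminus\{\lambda(s)\}$, so it is constant. But $q(\zeta)=-\zeta^{-1}\int_0^s\eta+O(\zeta^{-2})$ at infinity. Hence $\int_0^s\eta=0$ for all $s$, and $\rho_1=\rho_2$.

Thus $u=v-c=\int_0^s\rho$ is the same function of $s$ in both models, and $\theta_1-c_1=\theta_2-c_2$. Put $f_i(u)=F_i(c_i+u)-F_i(c_i)$. By \eqref{eq:change}, the equality of the functions $\lambda$ and of the functions $\rho$ means that
\[f_1(u)-a_1u=f_2(u)-a_2u,\]
\[a_1\big(f_1(u)-b_1u+G_1(c_1)\big)=a_2\big(f_2(u)-b_2u+G_2(c_2)\big).\]
Hence $(a_1-a_2)f_1$ is affine, which forces $a_1=a_2$. The first identity then gives $f_1=f_2$, and the second gives $b_1=b_2$ and $G_1(c_1)=G_2(c_2)$. Finally $D_1=D_2$ gives $d_1=d_2$.
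\end{proof}

\subsection{Elimination of the adaptation variable}

Two models with the same return map have maps $\varphi$ that are conjugate near infinity by $h=T_2^{-1}\circ T_1$. We have to prove that $h$ is linear. The idea, familiar in holomorphic dynamics \citep[see e.g.][]{buff-epstein:07}, is to spread a local conjugacy by iteration. Here we iterate backwards, using the injective holomorphic map
\[\psi:\HH\to\HH,\qquad \psi(z)=g_S^{-1}(z-D).\]
It extends as the inverse of $\varphi$ across $(-\infty,\mu)$ and to a neighborhood of infinity, where $\psi(z)=z-D+O(1/z)$.

Infinity is thus a parabolic fixed point of $\psi$. By the parabolic linearization theorem \citep[theorem 10.9]{milnor:06}, on every half-plane $P=\{\re z<-K\}$ with $K$ large there is an injective holomorphic solution of
\begin{equation}\label{eq:abel}
\sigma\circ\psi=\sigma-1,
\end{equation}
and it is unique up to an additive constant. Since $\overline{\sigma(\bar z)}$ is also a solution, we may take $\sigma$ real on $(-\infty,-K)$. Then $\sigma'>0$ there and $\sigma(-\infty)=-\infty$, by \eqref{eq:abel} and $\psi(x)<x$. Injectivity and symmetry give $\sigma(P\cap\HH)\subset\HH$. The first part of the next lemma is a special case of the theory of \citet{pommerenke:79}.

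\begin{lemma}\label{lem:sigma}
$ $
\begin{enumerate}
\item $\sigma$ extends to an injective holomorphic map $\HH\to\HH$ satisfying \eqref{eq:abel}.
\item If $\mu>0$, then $\sigma$ extends analytically across $(-\infty,\mu)$, where it is real with $\sigma'>0$.
\item If $\mu\leq0$, there is no interval $(0,\varepsilon)$ on which $\im\sigma$ has zero boundary values.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Equation \eqref{eq:loewner} strictly decreases imaginary parts in $\HH$, so $\im\psi(z)>\im z$. Suppose that an orbit of $\psi$ in $\HH$ visited a bounded set infinitely often. These visits would lie in a compact subset of $\HH$, and each would raise the imaginary part by at least a fixed amount, which is absurd. Hence $\psi^n(z)\to\infty$. The real part then eventually decreases by at least $D/2$ at each step, and the orbit enters $P$. The formula $\sigma(z)=\sigma(\psi^n(z))+n$, with $n$ large, defines the extension.

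(ii) Since $\varphi'<1$, we have $\varphi(x)>x+\mu$ for $x<0$, and so $\psi(x)<x-\mu$ for $x<\mu$. Some iterate of $\psi$ therefore maps $(-\infty,\mu)$ into $(-\infty,-K)$, and the same formula applies.

(iii) Suppose that there is such an interval, with $\varepsilon\leq D$. The map $\psi$ is bounded on bounded sets, and $\im\sigma(\psi(z))=\im\sigma(z)$. As $z$ tends to a point of $(0,\varepsilon)$, $\psi(z)$ can thus have no limit point in $\HH$, so $\im\psi(z)\to0$. By reflection, $\psi$ is analytic, real and nonconstant on $(0,\varepsilon)$. Choose $x$ in this interval with $\psi(x)\neq0$. By continuity $\varphi(\psi(x))=x\in(0,D)$. This is impossible, because $\varphi<0$ on $(-\infty,0)$ and $\varphi>D$ on $(0,\infty)$.
\end{proof}

\begin{theorem}\label{th:germ}
If two models satisfying assumption \ref{A:smooth} have the same return map on some interval $(0,\varepsilon)$, they are equivalent.
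\end{theorem}

\begin{proof}
By analyticity, $R_1=R_2$ on the intersection of their domains. If we had $T_2^-<T_1^-$, then \eqref{eq:ends} would give $R_2'(T_1^-)=0$, which is false. By symmetry $T_1^-=T_2^-$. The map $h=T_2^{-1}\circ T_1$ is therefore an increasing analytic diffeomorphism of $(0,\infty)$ onto itself. It is also analytic at infinity, where
\[h(z)=kz+O(1)\ \text{ with }k>0,\qquad h\circ\varphi_1=\varphi_2\circ h.\]
On a far left half-plane, $\sigma_2\circ h$ is an injective solution of \eqref{eq:abel} for $\psi_1$. After adding a real constant to $\sigma_2$, we have there
\begin{equation}\label{eq:match}
\sigma_2\circ h=\sigma_1.
\end{equation}
Let $A\ni\infty$ be any open subarc of $X$ along which $h$ extends as an increasing analytic diffeomorphism into $X$. Then $h$ maps the points of $\HH$ close to $A$ into $\HH$. By analytic continuation, \eqref{eq:match} holds in $\HH$ near every point of $A$.

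\emph{The map $h$ extends to an analytic diffeomorphism of $X$ onto itself.} Use \eqref{eq:match} near small positive $x$. By lemma \ref{lem:sigma}(ii) and (iii), $\mu_1>0$ if and only if $\mu_2>0$. If both are nonpositive, the second limit in \eqref{eq:ends} gives $T_1^+=T_2^+$ as above, and $T_2^{-1}\circ T_1$ is the desired extension. If both are positive, we let $x\to0^+$ in \eqref{eq:match} and find $\sigma_1(0)=\sigma_2(0)$. Then $\sigma_2^{-1}\circ\sigma_1$ is an increasing analytic diffeomorphism of $(-\infty,0)$ onto itself that agrees with $h$ near $-\infty$, and it provides the extension.

\emph{The domains $\Omega_i=\sigma_i(\HH)$ are equal.} They intersect by \eqref{eq:match}. Suppose that $\Omega_2$ meets $\partial\Omega_1$. Since $\Omega_1$ is simply connected, its boundary has no isolated point, and the endpoints of curves in $\Omega_1$ are dense in this boundary. So two curves in $\Omega_1$ end at distinct points of $\Omega_2\cap\partial\Omega_1$. Under a conformal map of $\HH$, curves ending at distinct boundary points of the image pull back to curves ending at distinct points of $\R\cup\{\infty\}$ \citep[proposition 2.14]{pommerenke:92}. At least one of these two points is not $0$. We obtain a curve $z(t)$ in $\HH$ with $z(t)\to x\in X$ and $\sigma_1(z(t))\to\zeta\in\Omega_2$. By \eqref{eq:match},
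\[h(z(t))=\sigma_2^{-1}\big(\sigma_1(z(t))\big)\longrightarrow\sigma_2^{-1}(\zeta)\in\HH,\]
whereas $h(z(t))\to h(x)\in X$. This contradiction shows that the connected set $\Omega_2$ lies in $\Omega_1$. By symmetry $\Omega_1=\Omega_2$.

Consequently $\sigma_2^{-1}\circ\sigma_1$ is a conformal automorphism of $\HH$. It agrees with $h$ near $X$, so it fixes $\infty$ and $0$, and $h(z)=kz$. Thus $T_2(kz)=T_1(z)$ and $\varphi_2(kz)=k\varphi_1(z)$ near infinity. After multiplying $v$ and $w$ by $k$ in the first model, lemma \ref{lem:two} applies.
\end{proof}

\section{Identification from a Single Spike Train}\label{sec:train}

A spike train provides the points $(\tau_n,\tau_{n+1})$. They stay away from the origin, where theorem \ref{th:germ} applies, and we bridge the gap by analytic continuation.

\subsection{Monotone trains}

Although $F$ is only $C^1$, the return map is analytic, because \eqref{eq:WT} is rational in $W$.

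\begin{theorem}\label{th:monotone}
If the same sequence of times is a monotone train of two models satisfying assumption \ref{A:smooth}, the two models are equivalent.
\end{theorem}

\begin{proof}
In either model, $x_n=w_n-w^*$ satisfies $x_{n+1}=\varphi(x_n)$ and $\tau_n=T(x_n)$. Since $\varphi$ is increasing and the train is not constant, $(x_n)$ is strictly monotone. It is bounded below, because $\varphi(x)>x$ near $-\infty$. It therefore converges to a fixed point $\bar x<0$, and $\varphi'<1$ gives $\mu<0$. So the $\tau_n$ are distinct and converge to some $\bar\tau>0$, and both return maps are analytic on an open interval containing $[0,\bar\tau]$. As $R_1(\tau_n)=\tau_{n+1}=R_2(\tau_n)$, they coincide, and theorem \ref{th:germ} concludes.
\end{proof}

Every model has monotone trains when the input is strong. Indeed, $\Lambda=\max|\lambda|$ does not depend on $I$, while $S\to\infty$ as $I\to\infty$. For $x<0$, equation \eqref{eq:loewner} gives $\partial_s(\Lambda-g_s(x))^2\geq4$, so that $\mu\leq\Lambda+D-2\sqrt S$. Once $\mu<0$, every $w_0<w^*$ other than the fixed point starts a monotone train.

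\subsection{Arbitrary spike patterns}

In bursting and chaotic trains, and in some regular ones, resets fall above the nullcline. The potential then first decreases and explores $F$ to the left of $c$. We write $\TT(w)$ for the time to the next spike from $(c,w)$, and $\Phi(w)$ for the next reset value. For $w<w^*$ these are $T(w-w^*)$ and $w^*+\varphi(w-w^*)$. We do not know that $\TT$ is monotone, so we replace the return map by the curve
\[E(w)=\big(\TT(w),\,\TT(\Phi(w))\big)\]
in the open quadrant $Q=(0,\infty)^2$. The following lemma is proved in appendix \ref{app:orbits}.

\begin{lemma}\label{lem:global}
Under assumption \ref{A:analytic}, the maps $\TT$ and $\Phi$ are defined and real analytic on $\R$, and every orbit of $\Phi$ is bounded. Moreover, $E(\R)$ is not contained in any compact subset of $Q\cup\{(0,0)\}$.
\end{lemma}

The last property prevents two models from describing the same curve from its two opposite ends.

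\begin{lemma}\label{lem:curves}
Let $E_1,E_2:\R\to Q$ be real analytic curves with the following properties.
\begin{enumerate}
\item Each tends to $(0,0)$ at $-\infty$, and its first coordinate has a positive derivative near $-\infty$. This end of $E_i$ is thus the graph of an analytic function $R_i$ on $(0,\varepsilon)$.
\item $E_1(\R)$ is not contained in a compact subset of $Q\cup\{(0,0)\}$.
\item $E_1(w_n^1)=E_2(w_n^2)$ for two bounded sequences, each with pairwise distinct terms.
\end{enumerate}
Then $R_1=R_2$ on $(0,\varepsilon)$.
\end{lemma}

\begin{proof}
Call a real analytic germ $e:(\R,0)\to Q$ \emph{primitive} if its complexification is injective. A \emph{branch} is a primitive germ up to an analytic change of parameter. We use two consequences of Puiseux's theorem \citep[chapter 2]{wall:04}. First, every nonconstant real analytic germ of a curve is of the form $e\circ j$, with $e$ primitive and $j$ real analytic. Second, if two primitive germs satisfy $e_1(u_n)=e_2(u_n')$ for nonzero $u_n,u_n'\to0$, they define the same branch.

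Let $\mathcal B$ be the set of branches, with the charts $u\mapsto[e(u+\cdot)]$ and the projection $\pi[e]=e(0)$. It is a one-dimensional manifold, and it is Hausdorff by the second fact. This is the real form of the analytic configuration of \citet{weyl:55}. By the first fact, $E_i=\pi\circ\ell_i$ with $\ell_i:\R\to\mathcal B$ continuous. Pass to a subsequence along which $w_n^i\to\bar w^i$ for $i=1,2$. The second fact gives $\ell_1(\bar w^1)=\ell_2(\bar w^2)$. In particular $\ell_1(\R)\cup\ell_2(\R)$ is connected.

Suppose that $R_1\neq R_2$. Their germs then differ at every point of $(0,\varepsilon)$, so their graphs lift to two disjoint open intervals of $\mathcal B$. Add to the $i$th interval an endpoint $o_i$ corresponding to $\tau=0$, and set $\pi(o_i)=(0,0)$. The enlarged space is Hausdorff and $\pi$ is continuous on it. Following $\ell_1$ up to $\bar w^1$, and then $\ell_2$ down from $\bar w^2$, gives a path from $o_1$ to $o_2$. This path contains a simple arc $A$ with the same endpoints. The set $A\cap\mathcal B$ is closed in $\mathcal B$. It is also open, as an injective continuous image of an open interval in a one-dimensional manifold. It therefore contains the connected set $\ell_1(\R)\cup\ell_2(\R)$. So $E_1(\R)$ lies in the compact set $\pi(A)$, contrary to (ii).
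\end{proof}

\begin{theorem}\label{th:analytic}
If two models satisfying assumption \ref{A:analytic} have a common spike train whose sequence of intervals is not eventually periodic, they are equivalent.
\end{theorem}

\begin{proof}
In each model the reset values $w_n^i$ are bounded by lemma \ref{lem:global}. They are pairwise distinct, since a repetition would make the intervals eventually periodic. Moreover $E_1(w_n^1)=(\tau_n,\tau_{n+1})=E_2(w_n^2)$. Near $-\infty$, the curve $E_i$ is the graph of the return map $R_i$. Lemmas \ref{lem:global} and \ref{lem:curves} give $R_1=R_2$ near $0$, and theorem \ref{th:germ} concludes.
\end{proof}

The hypothesis excludes only exact periodicity, so a train that converges to a periodic burst without reaching it is allowed. In fact it holds for all but countably many $w_0$. For fixed $n\geq0$ and $j\geq1$, the analytic equation $\TT(\Phi^{n+j}(w_0))=\TT(\Phi^n(w_0))$ fails near $-\infty$, where the first $n+j+1$ intervals increase strictly. Its solutions are therefore isolated.

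\subsection{Models without cutoff}

The exponential and quartic models are also defined for $\theta=\infty$, since $w$ has a finite limit when $v$ blows up. These are the systems that a simulation with cutoff is meant to approximate. We keep the notations $\TT$ and $\Phi$ for them, and prove the next lemma in appendix \ref{app:blowup}.

\begin{lemma}\label{lem:blowup}
Consider the exponential or the quartic model with $\theta=\infty$, $d>0$ and $\inf_\R G>0$. Then $\TT$ and $\Phi$ are real analytic on $\R$, and the orbits of $\Phi$ are bounded. On $(-\infty,w^*)$ we have $\TT'>0$ and $\Phi'\geq0$. As $p\to+\infty$,
\[\Phi(-p)=-p\,e^{-a\TT(-p)}+d+\epsilon(p),\]
where, with $c_0=\int_0^\infty(1+u^4)^{-1}du$,
\begin{align*}
\TT(-p)&=\frac{\log p-c}{p}+O\Big(\frac{\log^2p}{p^2}\Big),&\epsilon(p)&=O\Big(\frac{\log^2p}{p}\Big)&&\text{(exponential)},\\
\TT(-p)&=c_0\,p^{-3/4}-\frac cp+O(p^{-3/2}),&\epsilon(p)&=O(p^{-1/2})&&\text{(quartic)}.
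\end{align*}
\end{lemma}

\begin{theorem}\label{th:blowup}
Consider the exponential or the quartic model with $\theta=\infty$, $d>0$ and $\inf_\R G>0$.
\begin{enumerate}
\item None of its monotone trains is a monotone train of a model with finite cutoff satisfying assumption \ref{A:smooth}.
\item None of its trains whose intervals are not eventually periodic is a train of a model with finite cutoff satisfying assumption \ref{A:analytic}.
\end{enumerate}
\end{theorem}

\begin{proof}
Suppose the contrary. Below, $T$, $\psi$ and $R$ refer to the model with cutoff, and $a,c,d,\TT,\Phi$ to the model without. In case (i), the intervals converge strictly monotonically to some $\bar\tau>0$, as in theorem \ref{th:monotone}. Thus $\bar\tau=\TT(\bar w)$ for a fixed point $\bar w<w^*$ of $\Phi$, and $\Phi$ maps $(-\infty,\bar w]$ into itself. The map $\TT\circ\Phi\circ\TT^{-1}$ is analytic on a neighborhood of $(0,\bar\tau]$ and agrees with $R$ at the $\tau_n$, hence near $0^+$. In case (ii), lemma \ref{lem:curves} gives the same conclusion, with $E_1$ the curve of the model with cutoff.

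We follow the common return map backwards. For $x$ very negative, $\psi^n(x)=-nD+O(\log n)$. Hence $u_n=T(\psi^n(x))$ satisfies $R(u_{n+1})=u_n$ and
\[u_n=\frac1{\kappa n}\Big(1+O\Big(\frac{\log n}{n}\Big)\Big)\]
for some $\kappa>0$. Define $p_n\to\infty$ by $\TT(-p_n)=u_n$, so that $\Phi(-p_{n+1})=-p_n$. With $\beta=a/\kappa$, we have
\[P_n:=\exp\Big(a\sum_{j\leq n}u_j\Big)=C\,n^\beta\Big(1+O\Big(\frac{\log n}{n}\Big)\Big),\]
and lemma \ref{lem:blowup} gives
\begin{equation}\label{eq:telescope}
\frac{p_{n+1}}{P_{n+1}}-\frac{p_n}{P_n}=\frac{d+\epsilon(p_{n+1})}{P_n}.
\end{equation}
Since $d>0$ and $\epsilon\to0$, summation shows that $p_n$ is of exact order $n$ if $\beta<1$, $n\log n$ if $\beta=1$, and $n^\beta$ if $\beta>1$.

In the exponential case, $u_np_n=\log p_n+O(1)$, and therefore
\[p_n=\kappa\,n\,\big(\log n+\log\log n+O(1)\big).\]
So $\beta=1$ and $\epsilon(p_{n+1})=O(n^{-1}\log n)$. Summing \eqref{eq:telescope} now gives $p_n=d\,n\log n+O(n)$, which is incompatible with the term $n\log\log n$.

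In the quartic case, put $\nu_n=(\kappa c_0n)^{1/3}$. Inverting the expansion of $\TT$ gives
\[p_n=\nu_n^4-\frac{4c}{3c_0}\,\nu_n^3-\frac{2c^2}{9c_0^2}\,\nu_n^2+O(n^{1/3}\log n).\]
So $\beta=4/3$ and $\epsilon(p_{n+1})=O(n^{-2/3})$. Summing \eqref{eq:telescope} from $n$ to infinity gives
\[p_n=C'n^{4/3}-3\,d\,n+O(n^{1/3}\log n).\]
The terms in $n^{2/3}$ force $c=0$. The terms in $n$ then force $d=0$, a contradiction.
\end{proof}

\section{Discussion}

We have shown that, for the models and trains considered, the effect of the cutoff cannot be absorbed elsewhere. One spike train at one constant input fixes the whole function $F+I$ up to a change of units, including the part near the cutoff where the trajectory spends almost no time.

The nonlinearity is essential here. For the leaky neuron $F(v)=-g\,v$ with $c=0$ and $\theta=1$, the data $\lambda$, $\rho$ and $D$ depend on the five parameters $g,a,b,I,d$ only through the four numbers
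\[g+a,\qquad a\,I,\qquad a\,(g+b),\qquad d+a.\]
There are thus one-parameter families of inequivalent linear models with the same monotone trains. Some transient is needed as well, since any regularly spiking model can be given any period by rescaling time.

\subsection{Exact identification is ill-conditioned}

Our theorems use infinitely many exact spike times. Among smooth nonlinearities neither requirement can be dropped. The argument below uses the Borsuk--Ulam theorem in the way that is customary for lower bounds in approximation theory \citep{devore:89}.

\begin{theorem}\label{th:unstable}
Let $r\geq3$ be an integer. Consider a model satisfying assumption \ref{A:smooth}, with $F\in C^r$ and $F''>0$ on $[c,\theta]$, and a value $w_0$ that starts a monotone train. There is $\kappa>0$ such that for all large $N$ there exist strictly convex functions $F_\pm$ on $[c,\theta]$ with
\[\|F_\pm-F\|_{C^r}\leq1,\qquad\|F_+-F_-\|_\infty\geq\kappa\,N^{-r},\]
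whose trains, for the same parameters and the same $w_0$, are monotone and satisfy
\[t_n^+=t_n^-\ \text{ for }n\leq N,\qquad\sup_n|t_n^+-t_n^-|\leq e^{-\kappa N^2}.\]
\end{theorem}

\begin{proof}
Let $\chi\geq0$ be smooth, supported in $(0,1)$, with maximum $1$. Put $M=N+2$. For $\xi\in\R^M$ with $\max_j|\xi_j|=1$, set
\[F_\xi(v)=F(v)+\eta\,M^{-r}\sum_{j=1}^M\xi_j\,\chi\Big(M\,\frac{v-c}{\theta-c}-j+1\Big).\]
For a small fixed $\eta>0$ we have $\|F_\xi-F\|_{C^r}\leq1$. Moreover $\|F_\xi-F_{-\xi}\|_\infty=2\eta M^{-r}$, and $F_\xi\to F$ in $C^2$ uniformly in $\xi$ as $N\to\infty$. Strict convexity and $G>0$ thus persist for large $N$.

By \eqref{eq:WT}, the maps $\varphi_\xi$ and $T_\xi$ depend continuously on $\xi$, and converge uniformly to $\varphi$ and $T$ on a fixed complex neighborhood of the closure of the orbit $(x_n)$. At the limit interval we have $R'(\bar\tau)=\varphi'(\bar x)\in(0,1)$. So there are $\delta>0$, $q<1$ and $n_0$, independent of large $N$ and of $\xi$, with the following properties. The train of $F_\xi$ is monotone. Its limit interval $\bar\tau^\xi$ depends continuously on $\xi$. The map $R_\xi$ is holomorphic with $|R_\xi'|\leq q$ on the closed disc of radius $2\delta$ about $\bar\tau^\xi$. Finally,
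\[|\tau_n^\xi-\bar\tau^\xi|\leq\delta\,q^{n-n_0}\qquad(n\geq n_0).\]

The map $\xi\mapsto(\tau_0^\xi,\dots,\tau_{N-1}^\xi,\bar\tau^\xi)$ is continuous from a sphere of dimension $N+1$ to $\R^{N+1}$. It therefore takes the same value at two opposite points $\pm\xi$. Let $F_\pm=F_{\pm\xi}$, and let $\tau^*$ be the common limit interval.

The difference $\Delta=R_+-R_-$ is bounded by $4\delta$ on the disc. It vanishes at the distinct points $\tau^*,\tau_{n_0}^+,\dots,\tau_{N-2}^+$. By the maximum principle,
\[|\Delta(\tau)|\leq2\,|\tau-\tau^*|\prod_{j=n_0}^{N-2}\frac{|\tau-\tau_j^+|}{\delta}.\]
For $n\geq N-1$, monotonicity gives $|\tau_n^+-\tau_j^+|\leq\delta q^{j-n_0}$. Hence
\[|\Delta(\tau_n^+)|\leq2\delta\,q^{n-n_0}\,q^{(N-n_0-2)(N-n_0-1)/2}.\]
The errors $e_n=|\tau_n^+-\tau_n^-|$ vanish for $n<N$ and satisfy $e_{n+1}\leq q\,e_n+|\Delta(\tau_n^+)|$ for $n\geq N-1$. Their sum is at most $2\delta(1-q)^{-2}q^{(N-n_0-2)(N-n_0-1)/2}$, which gives the claim for small $\kappa$.
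\end{proof}

Thus, knowing all the spike times to a precision $\varepsilon$ cannot guarantee an error on $F$ smaller than a constant times $(\log1/\varepsilon)^{-r/2}$ in this class. A close fit of one spike train is weak evidence about the nonlinearity, even though an exact fit determines it.

\subsection{Further Topics}

We have not proved a stability estimate matching theorem \ref{th:unstable}. Two other cases remain open. When $G$ changes sign on $[c,\theta]$, the Loewner time $s$ is no longer monotone and the slit description is lost. When $\theta=\infty$ and $F$ is arbitrary, the slit is unbounded and the proof of theorem \ref{th:germ} cannot pass through infinity. In particular, we do not know whether two inequivalent blowing-up models with general nonlinearities can share a monotone train.

\appendix

\section{Global Properties of the Orbits}\label{app:orbits}

In this appendix we prove lemma \ref{lem:global}. The letter $C$ denotes constants that do not depend on the initial value $w_0$.

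\emph{Every orbit spikes, transversally.} The variable $z=w-av$ satisfies $z'=-aG(v)\leq-a\inf G$, and $v'=F(v)+I-av-z$. The function $F(v)-av$ is bounded below on $(-\infty,\theta]$, because its derivative is negative near $-\infty$. As long as $v\leq\theta$, the speed $v'$ is thus bounded below by an increasing affine function of time. So the solution stays bounded on bounded time intervals, and $v$ reaches $\theta$. The speed $y=v'$ satisfies
\[y'=(F'(v)-a)\,y+a\,G(v).\]
It therefore vanishes at most once, and is positive afterwards. In particular $y>0$ at the spike. The implicit function theorem shows that $\TT$ and $\Phi$ are analytic.

\emph{The orbits of $\Phi$ are bounded.} A trajectory starting with $w_0>w^*$ comes back to the line $v=c$ with $y>0$, that is, below $w^*$. Hence $\Phi\leq w^*+\mu$ everywhere, and $w_n\leq B=\max(w_0,w^*+\mu)$. Choose $K>-B$ such that $\Phi(w)>w$ for $w\leq-K$. By induction, $w_n\geq\min(w_0,\min_{[-K,B]}\Phi)$.

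\emph{$\TT(w_0)$ stays away from zero as $w_0\to+\infty$.} Take $w_0$ large, and consider the trajectory until its return to $v=c$. On this part $v\leq c$, so $w\leq w_0$. By convexity $F(v)\geq F(c)-|F'(c)|(c-v)$, and therefore $(c-v)'\leq w_0+C+C(c-v)$. For $t\leq1$ it follows that $c-v\leq Cw_0$, and then that $w'\geq-Cw_0$. Since $w<w^*$ at the return, we obtain $\TT(w_0)\geq\min\big(1,(w_0-w^*)/(Cw_0)\big)$.

\emph{The curve $E$ leaves every compact subset of $Q\cup\{(0,0)\}$.} Suppose not. By the previous step, $E(w_0)$ then stays in a compact subset of $Q$ as $w_0\to+\infty$. So $\TT(w_0)$ is bounded, and $\TT(\Phi(w_0))$ stays away from $0$. Since $\TT\to0$ at $-\infty$, the values $\Phi(w_0)$ are bounded. These trajectories thus reach a bounded part of the line $v=\theta$ in bounded time. We follow them backwards and show that $w_0$ is bounded, which is the desired contradiction.

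If $F'$ has a finite limit at $-\infty$, the vector field is globally Lipschitz on $\{v\leq\theta\}$, and Gronwall's lemma suffices. Otherwise $F(v)/|v|\to\infty$ at $-\infty$. In reversed time, with $u=\theta-v\geq0$,
\[\dot u=y=F(\theta-u)+I-w,\qquad\dot w=a\,(w+b\,u-b\,\theta).\]
Choose $u_0>0$ such that
\[F(\theta-u)+I-u>\max\big(0,\;a\,(u+b\,u-b\,\theta)\big)\qquad\text{for }u\geq u_0.\]
The region $\{u\geq u_0,\ w\leq u\}$ is then invariant in reversed time, and $y>0$ in it. Our reversed trajectories end at $(c,w_0)$, where $y<0$, so they never enter this region. Hence $u\leq\max(u_0,w)$ along them, and $\dot w\leq C(1+\max(w,0))$. Gronwall's lemma bounds $w_0$. \qed

\section{Spike Time and Adaptation without Cutoff}\label{app:blowup}

In this appendix we prove lemma \ref{lem:blowup}.

\emph{Analyticity.} Let $w$ range over a compact interval. By lemma \ref{lem:global}, the time and the adaptation at any finite level $V>c$ are analytic in $w$. The values $\tilde w\leq w^*$ at which the trajectories leave the line $v=c$ to the right are bounded, and afterwards
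\[\min(\tilde w,b\,c)\leq W(v)\leq\max(\tilde w,b\,v).\]
Thus $|W(V)|<(b+1)V$ for $V$ large. In the complex region $\{v\geq V,\ |W|\leq(b+2)v\}$, the right-hand sides of \eqref{eq:WT} are $O(v/F(v))$. This bound is integrable, and smaller than $1$ if $V$ is large. Complex solutions with $|W(V)|<(b+1)V$ therefore stay in the region and converge uniformly as $v\to\infty$. So $\TT$ and $\Phi$ are analytic, and their derivatives are the limits of those with a finite cutoff.

\emph{Monotonicity and boundedness.} On $(-\infty,w^*)$, formula \eqref{eq:derivatives} shows that $\varphi'>0$, and that $T'$ is positive and increases with the cutoff. In the limit, $\Phi'\geq0$ and $\TT'>0$. As in appendix \ref{app:orbits}, it follows that $\Phi\leq\Phi(w^*)$ on $\R$. For $w<bc$ the function $W$ is nondecreasing, so $\Phi(w)\geq w+d$. The orbits of $\Phi$ are then bounded by the same induction.

\emph{Expansions.} Start from $w=-p<bc$. By \eqref{eq:lienard} we have $0\leq W(v)+p\leq a(v-c)$. With $F_0(v)=e^v$ or $v^4$, the speed is therefore
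\[y=F_0(v)+p+O(1+|v|),\]
uniformly in $p$. As $p\to\infty$, the error term is uniformly negligible with respect to $F_0(v)+p$ on $[c,\infty)$. Hence
\[\TT(-p)=\int_c^\infty\frac{dv}{F_0(v)+p}+O\Big(\int_c^\infty\frac{(1+|v|)\,dv}{(F_0(v)+p)^2}\Big).\]
The first integral equals $p^{-1}\log(1+p\,e^{-c})$ in the exponential case, and $c_0p^{-3/4}-c/p+O(p^{-2})$ in the quartic case. Solving the linear equation for $w$ gives the formula for $\Phi(-p)$, with
\[|\epsilon(p)|\leq a\,b\int_0^{\TT(-p)}|v(t)|\,dt=O\Big(\int_c^\infty\frac{|v|\,dv}{F_0(v)+p}\Big).\]
The stated error bounds follow by splitting the two remaining integrals at $v=\log p$ in the exponential case, and at $v=p^{1/4}$ in the quartic case. \qed

\end{document}
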